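\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\dd}{\bm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Limit to Overparameterization\\ in Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overparameterization makes gradient descent converge globally in supervised learning. Balaji et al.\ (2021) proved that it does the same for Gradient Descent/Ascent (GDA) in a Generative Adversarial Network (GAN) with a linear discriminator. They proposed an extension to deep random feature discriminators and left open how much overparameterization it requires. We show that the answer has a sharp threshold. Consider data in $\R^m$ and a discriminator with $q$ Gaussian random features of smoothed leaky ReLU type. If $q\le 2m-m^{3/4}$, simultaneous GDA with a polynomially wide generator and a suitable data-independent initialization converges geometrically to a global saddle point on every data set. If $q\ge 2m+m^{3/4}$, then, unless $\mathsf{NP}=\mathsf{RP}$, no generator of polynomial size has a polynomial-time guarantee of this kind, whatever its architecture, initialization and optimizer. The threshold extends to pyramidal discriminators of any fixed depth. For arbitrary hidden widths, $m^{1+\varepsilon}$ features make training NP-hard even on data fixed before the weights are drawn. The discriminator's weights are truly random throughout, and the hard instance is carried entirely by the data.
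\end{abstract}

\section{Introduction}

A GAN \cite{goodfellow} fits a generator to data by playing a min-max game against a discriminator, usually by GDA. Larger networks tend to train better, and it is natural to hope that size alone guarantees convergence.

In supervised learning it does. A network of polynomial width stays close to its random initialization and behaves like its linearization, so gradient descent fits arbitrary labels at a geometric rate \cite{du,chizat,oymak}. Balaji et al.\ \cite{balaji} asked whether such \emph{lazy training} also gives a general convergence theory for GANs. They proved geometric convergence of GDA for a wide ReLU generator against a linear discriminator, which compares only means. They also observed that a deep random feature discriminator leads to a min-max problem of the same form, and deferred the question of how much overparameterization that problem needs \cite[Section 2.4]{balaji}.

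Other work gives evidence in both directions. Lei et al.\ \cite{lei} prove polynomial-time convergence for data produced by a one-layer generator. No et al.\ \cite{no} show that an infinitely wide generator has no spurious stationary points against sigmoidal random features, without giving a rate. Patel and Vlatakis-Gkaragkounis \cite{patel} prove convergence at polynomial width for games that are convex-concave in the network outputs, a property that fails for a nonlinear discriminator. Becker et al.\ \cite{becker} find bad stable equilibria with kernel discriminators, which leaves open whether a larger or better initialized generator avoids them. General min-max optimization is intractable \cite{dsz,bernasconi}, but those results use specially constructed payoffs.

In this paper we determine when polynomial overparameterization is enough. The deciding quantity is the ratio between the number of features and the dimension of their input, and its critical value is two. Our contributions are the following.
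\begin{itemize}
\item Below the threshold, we prove geometric convergence of simultaneous GDA against deep nonlinear discriminators, on every data set (Theorem \ref{thm:easy}).
\item Above the threshold, we prove that reaching a global saddle point is NP-hard for every generator and optimizer (Theorem \ref{thm:hard}). The two results meet up to a lower-order term.
\item For discriminators of any fixed depth and arbitrary polynomial widths, we prove hardness with a slightly superlinear number of features, on data independent of the weights (Theorem \ref{thm:general}).
\end{itemize}

\section{Theoretical results}

\subsection{Problem formulation}

The data are $x_1,\dots,x_n\in\R^m$ with $\|x_i\|\le R$, where $R\ge1$. The discriminator is $x\mapsto\ip{\dd}{\psi(x)}$. Only $\dd\in\R^q$ is trained. The feature map $\psi$ is the composition of $L$ random layers
\[
h\mapsto q_\ell^{-1/2}\,\sigma(U_\ell h+b_\ell),\qquad U_\ell\in\R^{q_\ell\times q_{\ell-1}},\qquad q_0=m,\quad q_L=q .
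\]
The entries of the $U_\ell$ are i.i.d.\ $\mathcal N(0,1)$. The biases lie in $[-1,1]$ and are independent of the $U_\ell$; they may be zero. We call the composition $\varphi$ of the first $L-1$ layers the \emph{trunk} and write $\bar m=q_{L-1}$ for its output dimension. The trunk is \emph{pyramidal} if $m\ge q_1\ge\dots\ge q_{L-1}$. When $L=1$ it is the identity and $\bar m=m$.

The activation $\sigma$ is $1$-Lipschitz with $|\sigma(0)|\le1$. It has slope $\gamma\in[0,1)$ on $(-\infty,-1]$ and slope $1$ on $[1,\infty)$. This includes ReLU, leaky ReLU, and versions of both with a rounded corner. We call $\sigma$ \emph{leaky} if its slope is everywhere at least $\gamma>0$, and \emph{smooth} if $\sigma'$ is $1$-Lipschitz.

We fix $L$, $\sigma$ and $\varepsilon\in(0,1)$, and assume that all widths lie between $m^\varepsilon$ and $m^{1/\varepsilon}$. The widths, biases and activation can be computed or sampled in polynomial time. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $m\to\infty$.

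For a generator $\mathcal G_\theta$ and latent vectors $z_1,\dots,z_N$, the problem posed in \cite{balaji} is
\begin{equation}\label{eq:game}
\min_\theta\max_{\dd}\ \ip{\dd}{f(\theta)-y}-\tfrac12\|\dd\|^2,\qquad
f(\theta)=\frac1N\sum_{i=1}^N\psi(\mathcal G_\theta(z_i)),\quad y=\frac1n\sum_{i=1}^n\psi(x_i).
\end{equation}
We allow $N\ne n$. The inner maximum is $\frac12\|f(\theta)-y\|^2$, and $(\theta,0)$ is a global saddle point whenever $f(\theta)=y$. With $J$ the Jacobian of $f$, simultaneous GDA is
\begin{equation}\label{eq:gda}
\dd_{\tau+1}=(1-\mu)\dd_\tau+\mu(f(\theta_\tau)-y),\qquad
\theta_{\tau+1}=\theta_\tau-\eta J(\theta_\tau)^T\dd_\tau,\qquad \dd_0=0.
\end{equation}

\subsection{Definition of efficient overparameterized training}

A lower bound on overparameterization should cover every generator. The data enter \eqref{eq:game} only through $y$, which suggests the following definition.

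\begin{definition}
A \emph{trainer} is a randomized algorithm that receives $n$, $R$, $y$ and the weights of $\psi$, and outputs a list of points $\tilde x_1,\dots,\tilde x_N\in\R^m$. The number and norms of the points are unrestricted. The trainer \emph{succeeds} if $\|\frac1N\sum_i\psi(\tilde x_i)-y\|\le1$. It is \emph{efficient} if it runs in time polynomial in $m$, $n$ and $R$.
\end{definition}

Polynomially many steps of GDA on any generator of polynomial size form an efficient trainer. This remains true with adaptive step sizes, added noise, restarts, or an initialization that depends on $\psi$. A trainer may read as many bits of its real inputs as its running time allows. Our hard data have $R$ polynomial in $m$, so success asks only for inverse-polynomial relative accuracy.

\subsection{Results for pyramidal random feature discriminators}

For the positive result we use the generator of \cite{balaji}, $\mathcal G_W(z)=V\relu(Wz)$. The fixed matrix $V\in\R^{m\times k}$ has i.i.d.\ $\mathcal N(0,1/k)$ entries. The trained matrix $W\in\R^{k\times d}$ has random initialization $W_{\rm init}$ with i.i.d.\ $\mathcal N(0,1)$ entries. The latent vectors are i.i.d.\ $\mathcal N(0,I_d)$ with $d\ge2$.

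\begin{theorem}\label{thm:easy}
Let $\sigma$ be smooth and leaky, and let the trunk be pyramidal. Consider either of the following cases.
\begin{enumerate}
\item[(a)] $q\le\bar m$, and $W_0=W_{\rm init}$.
\item[(b)] $q\le2\bar m-\bar m^{3/4}$ and $N\ge q+2$, and $W_0$ is the warm start \eqref{eq:warm}, which is computed in polynomial time without access to the data.
\end{enumerate}
There is a polynomial $P=P(m,N,d,R)$ such that, for $k\ge P$, $0<\mu\le1$ and $0<\eta\le\mu/P$, the following holds w.h.p. For every data set of radius at most $R$, the iterates \eqref{eq:gda} converge to a global saddle point, and
\[
\|f(W_\tau)-y\|\le2\,(1-\eta/P)^\tau\,\|f(W_0)-y\|\qquad\text{for all }\tau\ge0.
\]
\end{theorem}

The polynomial has no direct dependence on $n$. The general theorem of \cite{balaji} requires $J$ to stay near its initial value. In case (a) the generated points may cross many kinks of the discriminator, so we prove a version that lets $J$ vary (Theorem \ref{thm:meta}). The Jacobian lower bound in (a) follows the small-discriminator condition of \cite{no} and the pyramidal networks of \cite{nguyen}.

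Our main result is that the range of $q$ in case (b) is optimal.

\begin{theorem}\label{thm:hard}
Let $L=1$, or let $\sigma$ be leaky and the trunk pyramidal. Assume that
\[
q\ge2\bar m+\bar m^{3/4}.
\]
Suppose that some efficient trainer has the following property with probability at least $1/2$ over $\psi$: on every data set, it succeeds with probability at least $1/2$. Then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

A global saddle point always exists once the generator can output the data, so the obstacle is computational. Under the randomized Exponential Time Hypothesis (ETH), the proof shows that generator size times number of iterations must be at least $2^{m^c}$ for some $c>0$. By randomized ETH we mean that 3-SAT has no bounded-error algorithm running in time subexponential in the formula size.

The constant $2$ comes from Wendel's theorem \cite{wendel}: Gaussian vectors in $\R^{\bar m}$ begin to contain the origin in their convex hull when there are about $2\bar m$ of them. Beyond that point, a combination of the features grows like a norm, so the discriminator can confine the generated samples. Before that point it cannot. Indeed, the scale $S$ in the proof of Theorem \ref{thm:easy}(b) can be made as large as we like, which produces global saddle points arbitrarily far from the data. Thus training becomes hard at the same width at which the discriminator becomes able to control the size of its inputs. This complements results showing that an optimal generator need not learn the distribution \cite{arora,chen}.

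\paragraph{A consequence for supervised learning.}
Take $L=1$, $\sigma=\relu$ and zero biases, and exchange the roles of weights and data. The rows of $U_1$ become $q$ Gaussian inputs, labeled by a teacher that is a sum of ReLUs. The task is to fit the labels with a sum of any number of ReLUs. By Theorem \ref{thm:hard}, doing so for every teacher is NP-hard when $q\ge2m+m^{3/4}$. It is easy when $q\le2m-m^{3/4}$, because Lemma \ref{lem:cells} then gives, for each input, a neuron active on that input alone.

Earlier NP-hardness results for fitting or verifying ReLU networks choose the inputs or hyperplanes adversarially \cite{goel,celentano,wang,froese}. For Gaussian inputs, Li et al.\ \cite{li} prove hardness of prediction with signed output weights under a cryptographic assumption. We know of no earlier NP-hardness result with a linear number of Gaussian inputs and a student of unrestricted width.

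\subsection{Can more general discriminators avoid the barrier?}

The hard data in Theorem \ref{thm:hard} depend on the weights. This matches the quantifiers of Theorem \ref{thm:easy}, but one may hope to do better on data fixed in advance, or with wide hidden layers. Neither helps once $q$ is slightly superlinear.

\begin{theorem}\label{thm:general}
Let the depth, hidden widths and activation be arbitrary within the setting of Section 2.1. Suppose that some efficient trainer succeeds on each fixed data set with probability at least $1/2$ over $\psi$ and its own randomness.
\begin{enumerate}
\item[(a)] If $q\ge m^{1+\varepsilon}$, then $\mathsf{NP}=\mathsf{RP}$.
\item[(b)] If $q\ge m(\log m)^{C}$, for an absolute constant $C$, then the randomized ETH fails.
\end{enumerate}
\end{theorem}

Our reduction builds data that encode solutions of an NP-hard problem, but whose feature mean can be simulated without knowing a solution. Hardness of producing samples with prescribed statistics is known under cryptographic assumptions \cite{ullman,kurkin}. We take the idea of applying locally simulatable encodings to a marginal problem from Broadbent and Grilo \cite{broadbent}, and our encoding is a simple form of private circuits \cite{isw}. The new work lies in making random features enforce the encoding, in simulating their mean to arbitrary precision, and in reaching the exact threshold.

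\section{Conclusion}

For pyramidal random feature discriminators, polynomial overparameterization guarantees global convergence up to $q\approx2\bar m$ and, unless $\mathsf{NP}=\mathsf{RP}$, no further. A convergence theory for wider discriminators must use something beyond generator size. Our hard data are worst-case and have $n>q$. The results therefore leave room for assumptions on the data, and for discriminators large enough to store the training set. They also do not cover trained hidden layers or gradient penalties, which see more of the data than $y$. Whether GDA needs the warm start for $\bar m<q<2\bar m$ remains open. We have not tried to optimize any polynomial.

\appendix
\section*{Appendix}

\section{Proofs}

We first fix notation and outline the argument. We then analyze GDA, state the key lemmas, and prove the theorems. The lemmas are proved in Appendix \ref{app:lemmas}.

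\subsection{Notation}

Constants $C,c>0$ may depend on $L$, $\gamma$ and $\varepsilon$, except that $C$ is absolute when it appears as an exponent. We write $\poly$ for a quantity bounded by a fixed polynomial in $m$. In the proof of Theorem \ref{thm:easy} the polynomial may also involve $N,d,R$. For a wide matrix, $\smin(A)=\min_{\|v\|=1}\|A^Tv\|$, so that $\smin(AB)\ge\smin(A)\smin(B)$. The Gaussian width of a set is $w(\cT)=\E\sup_{h\in\cT}\ip{\zeta}{h}$, with $\zeta$ standard Gaussian. The rows of $U=U_L$ are $u_1,\dots,u_q$.

Let $\sigma_\gamma(a)=\max(a,\gamma a)$. Replacing $\sigma$ by $\sigma_\gamma$ and removing the biases gives positively homogeneous networks $\psi^\circ$ and $\varphi^\circ$. W.h.p.\ all weight matrices have norm $\poly$. Since $|\sigma(a+b)-\sigma_\gamma(a)|\le4$ for $|b|\le1$, the pre-activations and outputs of $\psi$ and $\psi^\circ$ then differ by at most $\poly$, uniformly on $\R^m$.

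We use three classical facts, in which $A$ is a standard Gaussian $a\times b$ matrix.
\begin{enumerate}
\item[(F1)] If $a\le b$, then $\Prob(\smin(A)\le\delta/\sqrt a)\le C\delta$ \cite{edelman}.
\item[(F2)] If $\cT$ is a closed subset of the unit sphere of $\R^a$, then $\min_{v\in\cT}\|A^Tv\|\ge\sqrt{b-1}-w(\cT)-\delta$ with probability at least $1-e^{-\delta^2/2}$ \cite{gordon}.
\item[(F3)] The convex hull of the rows of $A$ misses the origin with probability $\Prob(\mathrm{Bin}(a-1,\frac12)\le b-1)$ \cite{wendel}.
\end{enumerate}

\subsection{Proof sketch of the main results}

Theorem \ref{thm:easy} follows from a Lyapunov argument, once $\smin(J)$ is bounded below along the trajectory. The hardness proof starts from a system $\Phi$ of quadratic equations over $\mathbb F_2$. Solving such systems is NP-hard, and 3-SAT reduces to them with linear growth in the number of terms. Let $|\Phi|\ge2$ count the variables and terms. The proof has four steps.

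\medskip\noindent\textbf{Step 1: Hiding a solution.} We encode a solution as a random point in a subspace of small dimension $s$. The low-order moments of this point do not depend on the solution.

\medskip\noindent\textbf{Step 2: Forcing the generator to find a solution.} Some combination of the features is negative on the encoded points, and nonnegative on every point that does not reveal a solution. Near the threshold, the first $2m$ or so features supply a norm whose unit ball has small Gaussian width. A sublinear number of further features then suffices.

\medskip\noindent\textbf{Step 3: Predicting the feature mean.} After a random rotation of the subspace, the low-order moments determine $y$ to any prescribed inverse-polynomial accuracy.

\medskip\noindent\textbf{Step 4: Masking the prediction error.} We add data points of smaller, random lengths. They make the predicted and true values of $y$ close in total variation, so even a trainer with exact input cannot tell them apart.

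\subsection{Analysis of GDA with a varying Jacobian}

\begin{theorem}\label{thm:meta}
Let $r_\tau=f(\theta_\tau)-y$. Suppose that, for all $\theta,\theta'$ within distance $12\beta\|r_0\|/\alpha^2$ of $\theta_0$,
\[
\alpha\le\smin(J(\theta))\le\|J(\theta)\|\le\beta,\qquad
\|f(\theta')-f(\theta)-J(\theta)(\theta'-\theta)\|\le\frac{\alpha^2}{8\beta}\|\theta'-\theta\|+K\|\theta'-\theta\|^2 .
\]
Let $0<\mu\le1$, $0<\eta\le\mu/(40\beta^2)$ and $16\eta K\beta^2\|r_0\|\le\alpha^2$. Then the parameters $\theta_\tau$ in \eqref{eq:gda} stay in this ball and converge, and
\[
\max(\|r_\tau\|,\|\dd_\tau\|)\le2(1-\eta\alpha^2/6)^\tau\|r_0\| .
\]
\end{theorem}

\begin{proof}
Put $v_\tau=\dd_\tau-r_\tau$ and $\mathcal V_\tau=\|r_\tau\|^2+\|v_\tau\|^2$, so that $\mathcal V_0=2\|r_0\|^2$. We prove by induction that $\mathcal V_\tau\le(1-\eta\alpha^2/3)^\tau\mathcal V_0$. This gives the stated bound, because $\|\dd_\tau\|^2\le2\mathcal V_\tau$.

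Assume the claim up to time $\tau$. The path from $\theta_0$ to $\theta_{\tau+1}$ has length at most $\eta\beta\sum_{j\le\tau}\|\dd_j\|\le12\beta\|r_0\|/\alpha^2$, so the hypotheses apply. Dropping the index $\tau$, they give
\[
\Delta:=r_{\tau+1}-r_\tau=-\eta JJ^T\dd+e,\qquad \|e\|\le\eta\alpha^2\|\dd\|/4 .
\]
With $H=\|J^T\dd\|^2\ge\alpha^2\|\dd\|^2$, it follows that $\ip{\dd}{\Delta}\le-\frac34\eta H$ and $\|\Delta\|^2\le2\eta^2\beta^2H$. Since $v_{\tau+1}=(1-\mu)v-\Delta$,
\begin{align*}
\mathcal V_{\tau+1}-\mathcal V_\tau
&=2\ip{\dd}{\Delta}-2(2-\mu)\ip{v}{\Delta}+2\|\Delta\|^2-\mu(2-\mu)\|v\|^2\\
&\le2\ip{\dd}{\Delta}+\frac{10}{\mu}\|\Delta\|^2-\frac\mu2\|v\|^2
\ \le\ -\eta H-\frac\mu2\|v\|^2
\ \le\ -\eta\alpha^2(\|\dd\|^2+\|v\|^2).
\end{align*}
The bound $\mathcal V_\tau\le3(\|\dd\|^2+\|v\|^2)$ completes the induction. The path has finite length, so $\theta_\tau$ converges.
\end{proof}

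\subsection{Lemmas regarding the generator and the random features}

The first two lemmas are used for Theorem \ref{thm:easy}. Let $G(W)=(\mathcal G_W(z_i))_{i\le N}\in\R^{mN}$, and let $J_G$ be its Jacobian, computed with $\relu'(0)=1$.

\begin{lemma}[Lazy generator]\label{lem:gen}
There is a polynomial $P_0(m,N,d)$ with the following property. If $k$ exceeds a polynomial in $m,N,d,\rho,1/\delta$, then w.h.p.\ $\|G(W_{\rm init})\|\le P_0$, the $mN$ singular values of $J_G(W_{\rm init})$ lie in $[1/P_0,P_0]$, and $\|J_G(W)-J_G(W_{\rm init})\|\le\delta$ whenever $\|W-W_{\rm init}\|_F\le\rho$.
\end{lemma}

\begin{lemma}[Activation patterns below the threshold]\label{lem:cells}
If $q\le2\bar m-\bar m^{3/4}$, then w.h.p.\ one can compute in polynomial time unit vectors $h_0,h_1,\dots,h_q$ such that all $|\ip{u_j}{h_i}|\ge q^{-1/2}$, and $\ip{u_j}{h_i}>0$ exactly when $i=j$.
\end{lemma}

The remaining lemmas are used for hardness. Throughout, $s\to\infty$ with $m$, $s\le m$, and $c_s=10^{-4}s^{-2}$.

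\begin{lemma}[Encoding]\label{lem:code}
There is an absolute constant $C_0$ such that, if $s\ge(t|\Phi|)^{C_0}$, one can construct in time $s^{O(1)}$ a quartic form $Q$ on $\R^s$, with coefficients of size $O(s)$, that has the following properties.
\begin{enumerate}
\item[(i)] From any $v$ with $Q(v)<c_s\|v\|^4$, a solution of $\Phi$ can be computed in polynomial time.
\item[(ii)] If $\Phi$ is satisfiable, there is a law $\nu$ on $\{\pm s^{-1/2}\}^s$, supported on $\{Q=0\}$, whose marginal on any $t$ coordinates can be sampled in time $s^{O(1)}$ from $\Phi$ alone. Independent $\xi,\xi'\sim\nu$ satisfy $\E|\ip{\xi}{\xi'}|^t\le(Ct/s)^{t/2}$, with $C$ absolute.
\end{enumerate}
\end{lemma}

\begin{lemma}[Prediction]\label{lem:predict}
In the setting of Lemma \ref{lem:code}(ii), let $F:\mathbb S^{s-1}\to\R^q$ be bounded and let $O$ be a Haar orthogonal $s\times s$ matrix. From $\Phi$, $O$ and $s^{O(t)}$ evaluations of $F$, one can compute in time $s^{O(t)}\poly$ a vector $\hat y$ with
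\[
\E\,\big\|\hat y-\E_{\xi\sim\nu}F(O\xi)\big\|\le2s^{-t/8}\sup\|F\| .
\]
\end{lemma}

Let $T=T_{L-1}\cdots T_1$, where $T_\ell=\frac{2}{1+\gamma}q_\ell^{-1/2}U_\ell$. For $L=1$ it is the identity.

\begin{lemma}[Linear decoding of the trunk]\label{lem:trunk}
There is a constant $C_1\ge1$ such that, for fixed unit vectors $v,x\in\R^m$, with probability at least $1-e^{-m^c}$,
\[
\|Tv\|\le C_1,\qquad\|\varphi^\circ(x)\|\le C_1,\qquad|\ip{Tv}{\varphi^\circ(x)}-\ip{v}{x}|\le m^{-\varepsilon/3}.
\]
Taking $v=x$ gives $\|\varphi^\circ(x)\|\ge1/(2C_1)$. The same holds for each initial segment of the trunk.
\end{lemma}

Put $c_s'=c_s/(4C_1^4)$. For a linear map $B:\R^{\bar m}\to\R^s$ define the positively homogeneous function
\begin{equation}\label{eq:F}
F_B(h)=\frac{Q(Bh)-c_s\|Bh\|^4}{\|h\|^3}+c_s'\|h\|,\qquad F_B(0)=0 .
\end{equation}

\begin{lemma}[Uniform approximation]\label{lem:approx}
Fix $B$ with $\|B\|\le C_1\sqrt s$, and a subset $\cT\ni0$ of the unit ball of $\R^{\bar m}$. There is a function $g$ such that, for $q'$ independent standard Gaussian vectors $u_j$, we have $\E g(u_j)^2\le s^C$ and
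\[
\E\sup_{h\in\cT}\Big|\frac1{q'}\sum_jg(u_j)\sigma_\gamma(\ip{u_j}{h})-F_B(h)\Big|\le s^C\,\frac{1+w(\cT)}{\sqrt{q'}} .
\]
\end{lemma}

\begin{lemma}[A norm at the threshold]\label{lem:norm}
Let $L=1$. There is a randomized polynomial-time procedure that reads only the rows $u_j$ with $j\le2m+m^{2/3}$ and w.h.p.\ returns an $s$-dimensional subspace $E$ and a norm $\Lambda(x)=\sum_j\pi_j\sigma_\gamma(\ip{u_j}{x})$. The sum runs over those rows, $0\le\pi_j\le\poly$, and
\[
\Lambda(x)\le6s^3\|x\|\ \text{ for }x\in E,\qquad
w\big(\{x:\|x\|\le1,\ \Lambda(x)\le1\}\big)\le Cm^{1/3}\sqrt{\log m}.
\]
\end{lemma}

\begin{lemma}[Mask]\label{lem:mask}
One can sample $M\le\poly$ points $\omega_1,\dots,\omega_M$ in the unit ball of $\R^m$, in polynomial time and independently of $\psi$, such that the following hold w.h.p.
\begin{enumerate}
\item[(i)] The $q\times M$ matrix $\Omega$ with columns $\psi^\circ(\omega_i)$ has $\smin(\Omega)\ge1/\poly$.
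\item[(ii)] For $\lambda$ above a polynomial threshold, $\psi(\lambda\omega_i)-\lambda\psi^\circ(\omega_i)$ does not depend on $\lambda$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:easy}}

Write $f=\Psi\circ G$, where $\Psi(\tilde x_1,\dots,\tilde x_N)=\frac1N\sum_i\psi(\tilde x_i)$. Since $\sigma$ is smooth, $D\Psi$ has norm and Lipschitz constant at most $\poly$. On the ball of Lemma \ref{lem:gen}, with $\delta\le1/(2P_0)$, the singular values of $J_G$ lie in $[1/(2P_0),2P_0]$. Integrating $J_G$ along a segment in this ball gives
\[
\|f(W')-f(W)-J(W)(W'-W)\|\le\poly\cdot\delta\|W'-W\|_F+\poly\cdot\|W'-W\|_F^2 .
\]
We may take $\delta$ to be any inverse polynomial and $\rho$ any polynomial. To apply Theorem \ref{thm:meta}, it therefore suffices to show that $\|r_0\|\le\poly$ and that $\smin(D\Psi)\ge1/\poly$ on the ball required there.

By (F1) and $\sigma'\ge\gamma$, a layer with $q_\ell\le q_{\ell-1}$ has a Jacobian with $\smin\ge1/\poly$ at every input. Hence $\smin(D\varphi)\ge1/\poly$ everywhere. Inverting $\sigma$ and applying pseudo-inverses layer by layer also shows that
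\begin{equation}\label{eq:preimage}
\text{every }h\in\R^{\bar m}\text{ has an efficiently computable }\varphi\text{-preimage of norm at most }\poly\cdot(1+\|h\|).
\end{equation}

\noindent\textbf{Case (a).} The last layer is also non-expanding, so $\smin(D\Psi)\ge1/\poly$ everywhere. Moreover $\|r_0\|\le\poly$ for all data of radius $R$. This proves (a).

\medskip\noindent\textbf{Case (b).} We construct a configuration with feature mean near zero and a well-conditioned Jacobian. Take the vectors of Lemma \ref{lem:cells}. For $j\ge1$, rescale $h_j$ so that $(1-\gamma)\ip{u_j}{h_j}=-\ip{u_j}{h_0}$. Then
\[
\sum_{j=1}^q\sigma_\gamma(Uh_j)=Uv,\qquad v=\gamma\sum_{j=1}^qh_j-h_0 .
\]
Let $A=\sqrt q\,(1+\|Uv\|_\infty/\gamma)$ and set
\[
h_{q+1}=Ah_0-v/\gamma,\qquad h_{q+2}=\dots=h_N=-\frac{\gamma A}{N-q-1}\,h_0 .
\]
All entries of $Uh_{q+1}$ are negative and all entries of $Uh_{q+2}$ are positive. It follows that $\sum_{i=1}^N\sigma_\gamma(Uh_i)=0$. Also $\|h_i\|\le\poly$ and $|\ip{u_j}{h_i}|\ge1/\poly$ for all $i,j$.

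For a scale $S$, use \eqref{eq:preimage} to choose $X^*=(x_i^*)_{i\le N}$ with $\varphi(x_i^*)=Sh_i$. Then $\|\Psi(X^*)\|\le4$. There is a polynomial $P_1$ such that, if $S\ge P_1$, the last-layer pre-activations keep their signs and stay outside $[-1,1]$ within distance $S/P_1$ of $X^*$. In this neighborhood, let $D_i$ be the diagonal matrix of last-layer slopes at the $i$th point. We have
\[
\|D\Psi^T\dd\|^2\ge\frac1{\poly}\sum_{i=1}^N\|U^TD_i\dd\|^2,\qquad
U^T(D_j-D_{q+1})\dd=(1-\gamma)d_ju_j\quad(1\le j\le q).
\]
Hence $\smin(D\Psi)\ge1/\poly$ there, with a bound independent of $S$.

If the initial outputs are within distance $1$ of $X^*$, the bounds on $\alpha$, $\beta$, $K$ and $\|r_0\|$ are thus independent of $S$. So is the resulting bound $\rho_0$ on the radius in Theorem \ref{thm:meta}. Fix $S=P_1(1+2P_0\rho_0)$ and define
\begin{equation}\label{eq:warm}
W_0=W_{\rm init}+J_G(W_{\rm init})^\dagger\big(X^*-G(W_{\rm init})\big).
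\end{equation}
Choose a polynomial $\rho\ge\|W_0-W_{\rm init}\|_F+\rho_0$, and require also $\delta\le1/\rho$. Then $\|G(W_0)-X^*\|\le1$, and $G$ maps the ball of radius $\rho_0$ around $W_0$ into the neighborhood above. Theorem \ref{thm:meta} applies. \qed

\subsection{Proof of Theorems \ref{thm:hard} and \ref{thm:general}}

For Theorem \ref{thm:hard} we may assume $L=1$. Indeed, by \eqref{eq:preimage}, which does not use smoothness, every data set in $\R^{\bar m}$ is the image under $\varphi$ of a data set whose radius is larger by a polynomial factor. Applying $\varphi$ to the trainer's output therefore gives an efficient trainer for the last layer alone.

Assume that $\Phi$ is satisfiable. We use the trainer to find a solution with probability at least $1/4-o(1)$. A proposed solution can be checked, so unsatisfiable systems are never accepted. We take $s=\lfloor m^c\rfloor$ for a small $c>0$, except in Theorem \ref{thm:general}(b), where $s=\lceil(\log m)^{4C_0}\rceil$. The parameters $t$ and $n\le\poly$ are fixed in Part II, and the condition $s\ge(t|\Phi|)^{C_0}$ is checked in Part IV.

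\medskip\noindent\textbf{Part I: A separating discriminator.}
Let $\iota:\R^s\to\R^m$ be a linear isometry. For Theorem \ref{thm:hard} its range is the subspace $E$ of Lemma \ref{lem:norm}. For Theorem \ref{thm:general} it is the inclusion of the first $s$ coordinates. Draw a Haar matrix $O$ and independent $\xi_1,\dots,\xi_{n/2}\sim\nu$. Put
\[
p_i=\iota O\xi_i,\qquad B=(T\iota O)^T .
\]
Call $x\in\R^m$ \emph{revealing} if $v=B\varphi^\circ(x)$ satisfies $Q(v)<c_s\|v\|^4$. By Lemma \ref{lem:code}(i), a revealing point yields a solution of $\Phi$. We claim that w.h.p.\ there is $a\in\R^q$ with $\|a\|\le\poly$ such that
\begin{equation}\label{eq:cert}
\ip{a}{\psi^\circ(x)}\ge0\ \text{ for all non-revealing }x,\qquad
\ip{a}{\psi^\circ(p_i)}\le-c_s'/2\ \text{ for all }i .
\end{equation}

Apply Lemma \ref{lem:trunk} with $v$ a column of $\iota O$ and $x=p_i$; for $L=1$ its conclusions hold deterministically. W.h.p.\ we get $\|B\|\le C_1\sqrt s$, $\|\varphi^\circ(p_i)\|\le C_1$ and $\|B\varphi^\circ(p_i)-\xi_i\|\le\sqrt s\,m^{-\varepsilon/3}$. Since $Q(\xi_i)=0$, the numerator in \eqref{eq:F} at $h=\varphi^\circ(p_i)$ is at most $-c_s/2$ when $c$ is small. Therefore
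\begin{equation}\label{eq:signs}
F_B(\varphi^\circ(p_i))\le-C_1c_s',\qquad
F_B(\varphi^\circ(x))\ge c_s'\|\varphi^\circ(x)\|\ \text{ for non-revealing }x .
\end{equation}
It remains to approximate $F_B$ by features. Let $\delta=c_s'/(30s^3)$, and write $\widehat F$ for the random feature sum in Lemma \ref{lem:approx}.

For Theorem \ref{thm:general}, let $\cT$ be the intersection of the range of $\varphi^\circ$ with the unit ball. Layer $\ell$ splits each linear region in $\R^m$ into at most $(q_\ell+1)^m$ regions. Thus $\cT$ lies in a union of $e^{Cm\log m}$ subspaces of dimension at most $m$, and $w(\cT)\le C\sqrt{m\log m}$. Apply Lemma \ref{lem:approx} to all $q$ rows, which are independent of $B$ and $\cT$. The expected error is at most $s^C\sqrt{(m\log m)/q}$. This is $o(\delta)$ in both parts of the theorem. By Markov's inequality and homogeneity, w.h.p.\ $|\widehat F(h)-F_B(h)|\le\delta\|h\|$ on the range of $\varphi^\circ$. By \eqref{eq:signs}, the choice $\ip{a}{\psi^\circ}=\widehat F\circ\varphi^\circ$ satisfies \eqref{eq:cert}.

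For Theorem \ref{thm:hard}, let $\cT=\{x:\|x\|\le1,\ \Lambda(x)\le1\}$. Apply Lemma \ref{lem:approx} to the $q'\ge m^{3/4}/2$ rows that Lemma \ref{lem:norm} does not read. The expected error is at most $s^Cm^{-1/24}\sqrt{\log m}=o(\delta)$. Hence w.h.p.
\[
|\widehat F(x)-F_B(x)|\le\delta(\|x\|+\Lambda(x))\qquad\text{for all }x\in\R^m .
\]
Define $a$ by $\ip{a}{\psi^\circ}=\widehat F+\delta\Lambda$. At a non-revealing point this function is at least $(c_s'-\delta)\|x\|\ge0$. At $p_i$ it is at most $-c_s'+\delta(1+12s^3)\le-c_s'/2$. In both cases $\|a\|\le\poly$ w.h.p., by the bounds on $\E g^2$ and $\pi_j$. This proves the claim.

\medskip\noindent\textbf{Part II: The data set.}
Let $P=m^D$ be a common upper bound, valid w.h.p., for
\[
\|a\|,\quad 1/c_s',\quad M,\quad 1/\smin(\Omega),\quad \sup_{\|x\|\le1}\|\psi^\circ(x)\|,\quad \sup_x\|\psi(x)-\psi^\circ(x)\|,
\]
and for the threshold in Lemma \ref{lem:mask}(ii). The constant $D\ge1$ does not depend on $t$ or $n$. Set $S=P^5$ and $R=P^{10}$. Let $t$ be the least integer with $s^{-t/8}\le P^{-12}$, and let $n$ be the least multiple of $2M$ with $n\ge P^{24}$.

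Draw $\lambda=(\lambda_1,\dots,\lambda_M)$ uniformly from $[1,2]^M$. The data set consists of the $n/2$ points $Rp_i$, together with $n/(2M)$ copies of each point $S\lambda_j\omega_j$. Its radius is $R$, and its feature mean is
\[
y=\frac1n\sum_{i=1}^{n/2}\psi(Rp_i)+\frac1{2M}\sum_{j=1}^M\psi(S\lambda_j\omega_j).
\]
In Theorem \ref{thm:general} these data are independent of $\psi$. Under the hypothesis of either theorem, the trainer succeeds on $y$ with probability at least $1/4$.

By \eqref{eq:cert}, $\ip{a}{y}\le-P^9/4+P^7+P^2$. A successful output therefore satisfies
\[
\frac1N\sum_i\ip{a}{\psi^\circ(\tilde x_i)}\le\ip{a}{y}+P(1+P)<0 ,
\]
so it contains a revealing point.

\medskip\noindent\textbf{Part III: Simulating the trainer's input.}
The reduction cannot sample the $\xi_i$. Instead, it applies Lemma \ref{lem:predict} to $F=\psi^\circ\circ\iota$ and gives the trainer
\[
y'=\frac R2\,\hat y+\frac1{2M}\sum_{j=1}^M\psi(S\lambda_j\omega_j).
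\]
The lemma and the variance bound for an empirical mean give
\[
\E\Big\|\hat y-\frac2n\sum_i\psi^\circ(p_i)\Big\|\le2P^{-11}+P\sqrt{2/n}\le4P^{-11}.
\]
So w.h.p.\ $\|y-y'\|\le P$. The difference $y-y'$ does not depend on $\lambda$.

Condition on everything except $\lambda$ and the trainer's randomness. By Lemma \ref{lem:mask}(ii), the common second term of $y$ and $y'$ equals $\frac S{2M}\Omega\lambda$ plus a constant. Passing from $y'$ to $y$ therefore amounts to translating $\lambda$ by $\frac{2M}S\Omega^\dagger(y-y')$. This vector has $\ell_1$ norm at most $2M^{3/2}P^2/S=o(1)$. The total variation distance between the uniform law on a unit cube and a translate is at most the $\ell_1$ norm of the shift. Hence the conditional laws of $y$ and $y'$ are $o(1)$ apart in total variation. On input $y'$, the trainer outputs a revealing point with probability at least $1/4-o(1)$.

\medskip\noindent\textbf{Part IV: Running time.}
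We have $s^{O(t)}\le\poly$, so the reduction runs in time polynomial in $m$. Polynomially many bits of precision suffice. Indeed, w.h.p.\ the linear program in Lemma \ref{lem:norm} is nondegenerate with margin $2^{-\poly}$, and the mask gives $y'$ a density bounded by $2^{\poly}$. Sufficiently fine rounding therefore changes the bits read by the trainer with probability $o(1)$.

If $s=\lfloor m^c\rfloor$, then $t=O(1)$, and Lemma \ref{lem:code} accommodates systems of size $m^{\Omega(1)}$. Given $\Phi$, we can take $m$ polynomial in $|\Phi|$, and we obtain $\mathsf{NP}=\mathsf{RP}$. The same reduction turns a trainer with running time $2^{m^{c'}}$, for small $c'$, into a subexponential algorithm for 3-SAT.

If $s=\lceil(\log m)^{4C_0}\rceil$, then $t\le\log m$ for large $m$. Systems of size $(\log m)^3$ are then solved in time polynomial in $m$, which contradicts the randomized ETH. \qed

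\section{Proofs of the auxiliary lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:gen}}

This is the usual lazy-training estimate \cite{du,oymak}. Since $d\ge2$, w.h.p.\ $1/(mN)\le\|z_i\|\le mNd$, and the normalized latent vectors satisfy $\|\hat z_i\pm\hat z_j\|\ge\Delta:=1/(mN^2)$ for $i\ne j$. Condition on them. At initialization, $\E J_GJ_G^T=H\otimes I_m$, where
\[
H_{ij}=\ip{z_i}{z_j}\,\Prob_\zeta\big(\ip{\zeta}{z_i}\ge0,\ \ip{\zeta}{z_j}\ge0\big).
\]
For $N$ unit vectors with this separation, the corresponding matrix has least eigenvalue at least $\Delta/(100N^2)$ \cite[Appendix I]{oymak}. So the eigenvalues of $H$ lie between $1/\poly$ and $\poly$. Each entry of $J_GJ_G^T$ is an average of $k$ i.i.d.\ variables of polynomial variance. Chebyshev's inequality gives the singular value bounds, and Markov's inequality bounds $\|G(W_{\rm init})\|$.

W.h.p., for each $i$, at most $2k^{2/3}$ rows of $W_{\rm init}$ lie within $k^{-1/3}$ of $z_i^\perp$. At most $\rho^2k^{2/3}$ rows move by $k^{-1/3}$ or more. Thus at most $(2+\rho^2)k^{2/3}$ units change their activation on $z_i$. W.h.p.\ all columns of $V$ have squared norm at most $C(m+\log k)/k$. Hence
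\[
\|J_G(W)-J_G(W_{\rm init})\|_F^2\le C(2+\rho^2)(m+\log k)\,k^{-1/3}\sum_i\|z_i\|^2\le\delta^2. \tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:cells}}

Fix signs $\epsilon_1,\dots,\epsilon_q$. The nonnegative part of the unit sphere in $\R^q$ has Gaussian width at most $\sqrt{q/2}$. For large $m$ we have $\sqrt{\bar m-1}-\sqrt{q/2}\ge1+\bar m^{1/4}/5$. By (F2), with probability at least $1-e^{-\sqrt{\bar m}/50}$,
\[
\Big\|\sum_jv_j\epsilon_ju_j\Big\|\ge\|v\|\qquad\text{for all }v\ge0 .
\]
The point of $\mathrm{conv}\{\epsilon_ju_j\}$ nearest the origin then has norm at least $q^{-1/2}$. Its direction $h$ is found by convex quadratic programming and satisfies $\epsilon_j\ip{u_j}{h}\ge q^{-1/2}$ for all $j$. Take a union bound over the $q+1$ required sign patterns. \qed

\subsection{Proof of Lemma \ref{lem:code}}

\textbf{The encoding.} Write each equation as $\sum w_iw_j=b$, with a nonempty sum and with linear terms written as $w_iw_i$. Let $r=2t+1$. Split each variable into $r$ shares, $w_i=w_i^1+\dots+w_i^r$. An equation then states that a list of at least $r^2$ \emph{terms} $w_i^{a}w_j^{a'}$ sums to $b$. For each equation, introduce an array of bits with one row per term and $r$ columns. Each row must sum to its term, and the column totals must sum to $b$.

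Introduce a bit for each share, term and array entry. Add bits for the partial sums along each row, down each column, and across the column totals. All requirements can now be expressed by constraints of the forms $\beta=\beta'\beta''$, $\beta=\beta'\oplus\beta''$ and $\beta=\text{constant}$. Any assignment satisfying them gives a solution of $\Phi$ by adding up the shares. For large $C_0$, the numbers of bits and constraints are less than $\sqrt s-1$.

Given a solution of $\Phi$, draw the shares uniformly subject to their sums. Then draw the arrays independently and uniformly subject to their row sums.

\medskip\noindent\textbf{Sampling $t$ bits.} Fix at most $t$ bits. Call a row \emph{touched} if its term, one of its entries or one of its partial sums is among them. Call a column touched if one of its partial sums is among them. Each array has an untouched row and an untouched column. The selected bits belonging to an array are functions of its touched rows, its touched columns and its column totals.

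Consider two lists of terms that have the same sum and agree on the touched rows. Adding their difference to an untouched column is a bijection between the corresponding sets of arrays. It preserves the touched rows, the touched columns and all column totals. So the law of these quantities depends only on the touched terms and on $b$.

At most $2t<r$ shares are selected or occur in touched terms, and these shares are independent uniform bits. To sample the marginal, draw them and compute the touched terms. Then assign the other terms arbitrarily, subject to the correct sums, and draw the arrays. No solution is needed.

\medskip\noindent\textbf{The quartic form.} Use one coordinate $v_0$, one coordinate $v_a$ for each bit, and padding coordinates up to a total of $s$. Put $\beta_a=(v_0-v_a)/2$. Represent the three types of constraint by the quadratic forms
\[
\beta v_0-\beta'\beta'',\qquad \beta v_0-(\beta'-\beta'')^2,\qquad(\beta-bv_0)v_0 .
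\]
Let $Q$ be the sum of the squares of these forms and of the forms $v_a^2-v_0^2$ for all $a$.

Suppose that $Q(v)<c_s\|v\|^4$. Normalize so that $\|v\|^2=s$ and $v_0\ge0$. Every form then has absolute value below $0.01$. It follows that $|v_0^2-1|<0.01$, and that every coordinate is within $0.02$ of its sign. Replacing the coordinates by their signs changes each constraint form by less than $0.1$. The new values are integers, so they vanish. This proves (i).

For (ii), take $v_0=1$, $v_a=1-2\beta_a$ for the random encoding, and independent random signs on the padding. Divide by $\sqrt s$. The inner product of two independent copies is a term of size at most $s^{-1/2}$ plus $1/s$ times a sum of at most $s$ independent signs. Khintchine's inequality gives the moment bound. \qed

\subsection{Proof of Lemma \ref{lem:predict}}

Expand $F=\sum_jF_j$ in spherical harmonics. Let $D_j\le s^j$ be the dimension of the harmonics of degree $j$, and let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. The addition theorem and Laplace's integral representation \cite[Chapter 2]{atkinson} give
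\begin{gather*}
F_j(x)=D_j\,\E_\omega\big[F(\omega)P_j(\ip{\omega}{x})\big],\qquad
P_j(a)=\E\big(a+\mathrm{i}\sqrt{1-a^2}\,\zeta\big)^j,\\
\E_O\ip{F_j(Ox)}{F_l(Ox')}=\mathbf 1_{j=l}\,\|F_j\|_{L^2}^2\,P_j(\ip{x}{x'}).
\end{gather*}
Here $\omega$ is uniform on $\mathbb S^{s-1}$, and $\zeta$ is one coordinate of a uniform point on $\mathbb S^{s-2}$. For $j\ge t$, the second identity gives $|P_j(a)|\le\E(a^2+\zeta^2)^{t/2}$. Using Lemma \ref{lem:code}(ii) and $\E|\zeta|^t\le(Ct/s)^{t/2}$, we obtain
\[
\E_O\Big\|\E_\xi\sum_{j>t}F_j(O\xi)\Big\|^2=\sum_{j>t}\|F_j\|_{L^2}^2\,\E P_j(\ip{\xi}{\xi'})
\le(Ct/s)^{t/2}\sup\|F\|^2\le s^{-t/4}\sup\|F\|^2 .
\]
The last step holds when $C_0$ is large enough that $Ct\le\sqrt s$.

The remaining part is
\[
\E_\xi\sum_{j\le t}F_j(O\xi)=\E_\omega[F(O\omega)p(\omega)],\qquad p(\omega)=\sum_{j\le t}D_j\,\E_\xi P_j(\ip{\omega}{\xi}).
\]
Since $|P_j|\le1$ on $[-1,1]$, its coefficients are at most $C^j$. Thus $p(\omega)$ is a known linear combination of $s^{O(t)}$ moments of $\nu$ of degree at most $t$, with coefficients at most $s^{O(t)}$. Each moment involves at most $t$ coordinates and can be estimated by sampling. Estimating the moments and the integral over $\omega$ from $s^{O(t)}$ samples makes the expected additional error at most $s^{-t/8}\sup\|F\|$. \qed

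\subsection{Proof of Lemma \ref{lem:trunk}}

For a standard Gaussian $u$ and fixed $v,h$, integration by parts gives
\[
\E\big[\ip{u}{v}\,\sigma_\gamma(\ip{u}{h})\big]=\tfrac{1+\gamma}2\ip{v}{h}.
\]
Condition on the previous layers, and let $v,h$ be the current vectors. The new inner product $\ip{T_\ell v}{q_\ell^{-1/2}\sigma_\gamma(U_\ell h)}$ is an average of $q_\ell\ge m^\varepsilon$ i.i.d.\ sub-exponential variables with mean $\ip{v}{h}$. The two new squared norms are also such averages, with means at most $4\|v\|^2$ and $\|h\|^2$. By Bernstein's inequality, each average is within $m^{-\varepsilon/3}/L$ of its mean, except with probability $2e^{-cm^{\varepsilon/3}}$. Induction over the layers finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

Write $Q(Bh)-c_s\|Bh\|^4=\ip{\mathsf A}{h^{\otimes4}}$, where $\mathsf A$ is a symmetric tensor with $\|\mathsf A\|_F\le s^C$. Let $\kappa=(1-\gamma)/\sqrt{2\pi}$. For a standard normal $Z$,
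\[
\E\sigma_\gamma(Z)=\kappa,\qquad\E\big[(Z^4-6Z^2+3)\sigma_\gamma(Z)\big]=-\kappa .
\]
Let $\mathrm{He}_4(u)$ be the fourth Hermite tensor, and define $g(u)=(c_s'-\ip{\mathsf A}{\mathrm{He}_4(u)})/\kappa$. Then $\E[g(u)\sigma_\gamma(\ip{u}{h})]=F_B(h)$. The polynomial $g$ depends only on the projection $\Pi u$ onto the row space of $B$, which has dimension at most $s$. We have $\E g^2\le s^C$, and $\E g^4\le s^C$ by hypercontractivity.

By symmetrization, homogeneity of $\sigma_\gamma$, and the contraction principle \cite[Theorem 4.12]{lt}, the expected uniform error is at most
\[
\frac4{q'}\,\E\sup_{h\in\cT}|\ip{Y}{h}|,\qquad Y=\sum_j\epsilon_j|g(u_j)|u_j,
\]
where the $\epsilon_j$ are independent random signs. Now $\E\|\Pi Y\|^2=q'\,\E[g(u)^2\|\Pi u\|^2]\le q's^C$. Given the $\Pi u_j$, the vector $(I-\Pi)Y$ is $(\sum_jg(u_j)^2)^{1/2}$ times a standard Gaussian on the orthogonal complement. By Jensen's inequality, it contributes at most $2\sqrt{q'\,\E g^2}\,w(\cT)$ to the expected supremum. Adding the two contributions proves the lemma. \qed

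\subsection{Proof of Lemma \ref{lem:norm}}

We select $m+1$ positively dependent rows whose law is, up to signs, comparable to that of independent Gaussians. The sign-counting argument comes from the study of random linear programs \cite{adler}.

\medskip\noindent\textbf{Selection.} Let $j$ be the least index with $0\in\mathrm{conv}(u_1,\dots,u_{j+1})$. Almost surely $j\ge m$, and by (F3), w.h.p.\ $j+1\le2m+m^{2/3}$. Draw independent standard normal costs $\chi_i$ and solve
\[
\min\Big\{\sum_{i\le j}\chi_ia_i:\ \sum_{i\le j}a_iu_i=-u_{j+1},\ a\ge0\Big\}.
\]
By the choice of $j$, the feasible set is nonempty and bounded. So there is an optimal basis $I\subset\{1,\dots,j\}$ of size $m$. It satisfies two conditions:
\begin{enumerate}
\item[(P)] $-u_{j+1}$ is a nonnegative combination of $(u_i)_{i\in I}$.
\item[(D)] $\chi_l\ge\ip{u_l}{v}$ for all $l\le j$ outside $I$, where $v$ solves $\ip{u_i}{v}=\chi_i$ for $i\in I$.
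\end{enumerate}

Let $\mathcal B$ be a set of tuples $(u_0;u_1,\dots,u_m)$ that is invariant under sign changes of $u_1,\dots,u_m$. Let $p_{\mathcal B}$ be its probability for independent Gaussians. Fix a deterministic pair $(j,I)$. Given $u_{j+1}$ and $(u_i,\chi_i)_{i\in I}$, condition (D) has probability $2^{-(j-m)}$ by symmetry. Almost surely, exactly one of the $2^m$ sign changes of $(u_i)_{i\in I}$ satisfies (P). Hence (P), (D) and $(u_{j+1};(u_i)_{i\in I})\in\mathcal B$ hold together with probability $2^{-j}p_{\mathcal B}$. A union bound gives
\begin{equation}\label{eq:dominate}
\Prob(\text{the selected tuple lies in }\mathcal B)\le\sum_{j\ge m}\binom jm2^{-j}p_{\mathcal B}=2p_{\mathcal B}.
\end{equation}

\medskip\noindent\textbf{The norm.} Relabel the selected tuple as $(u_0;u_1,\dots,u_m)$. Let $g_1,\dots,g_m$ be the basis dual to $u_1,\dots,u_m$. Put $a_0=1$ and $a_i=|\ip{u_0}{g_i}|$, and define
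\[
\Lambda(x)=\sum_{i=0}^ma_i|\ip{u_i}{x}|,\qquad E=\mathrm{span}(g_1,\dots,g_s)=\{u_{s+1},\dots,u_m\}^\perp .
\]
By (P), $\sum_{i=0}^ma_iu_i=0$. The linear parts of the activations therefore cancel, and
\[
\Lambda(x)=\frac2{1-\gamma}\sum_{i=0}^ma_i\sigma_\gamma(\ip{u_i}{x}).
\]
The definitions of $a_i$, $\Lambda$ and $E$ are invariant under sign changes. By \eqref{eq:dominate}, it suffices to prove the remaining assertions w.h.p.\ for independent Gaussians. In that model, (F1) gives $\max_ia_i\le\poly$.

\medskip\noindent\textbf{The bound on $E$.} Given $u_{s+1},\dots,u_m$, the projections of $u_0,\dots,u_s$ onto $E$ are independent standard Gaussians in $E$. W.h.p.\ their norms are at most $2\sqrt s$. The vectors $g_1,\dots,g_s$ are dual to the last $s$ of these projections, so (F1) gives $\|g_i\|\le s$ for $i\le s$ w.h.p. For a unit vector $x\in E$ we obtain
\[
\Lambda(x)\le2\sqrt s+s\cdot2s^{3/2}\cdot2\sqrt s\le6s^3 .
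\]

\medskip\noindent\textbf{The Gaussian width.} Let $\hat g_i=g_i/\|g_i\|$. For $x=\sum_it_i\hat g_i$ we have $\Lambda(x)\ge\sum_i|t_i|\,|\ip{u_0}{\hat g_i}|$. Each $\ip{u_0}{\hat g_i}$ is standard normal. By Markov's inequality, the set $I_0=\{i:|\ip{u_0}{\hat g_i}|\le m^{-1/3}\}$ has at most $m^{2/3}\log m$ elements w.h.p.

Let $\Pi$ be the projection onto $\mathrm{span}(\hat g_i:i\in I_0)$. If $\|x\|\le1$ and $\Lambda(x)\le1$, then $\sum_{i\notin I_0}|t_i|\le m^{1/3}$. For every $\zeta$ it follows that
\[
\ip{\zeta}{x}=\ip{\Pi\zeta}{x}+\sum_{i\notin I_0}t_i\ip{(I-\Pi)\zeta}{\hat g_i}
\le\|\Pi\zeta\|+m^{1/3}\max_i|\ip{(I-\Pi)\zeta}{\hat g_i}| .
\]
For standard Gaussian $\zeta$, the right side has expectation at most $\sqrt{|I_0|}+m^{1/3}\sqrt{2\log(2m)}$. \qed

\subsection{Proof of Lemma \ref{lem:mask}}

We isolate each feature by taking a second difference across its kink.

\medskip\noindent\textbf{Every unit changes sign.} Draw $A\le\poly$ independent anchors uniformly from $\{\pm m^{-1/2}\}^m$. W.h.p.\ their pairwise inner products have absolute value at most $1/2$. For two anchors $x,x'$, apply Lemma \ref{lem:trunk} with $v=(x-x')/\|x-x'\|$. It gives $\ip{Tv}{\varphi^\circ(x)}\ge1/3$ and $\ip{Tv}{\varphi^\circ(x')}\le0$. So the directions of $\varphi^\circ(x)$ and $\varphi^\circ(x')$ are at distance at least $1/(3C_1^2)$, and their inner product is at most $1-c$.

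Let $g_j=\ip{u_j}{\varphi^\circ(\cdot)}$, and condition on the trunk. By Slepian's inequality, the probability that $g_j$ has the same sign at all anchors is at most
\[
2\,\Prob\Big(\sqrt{1-c}\,Z_0+\sqrt c\max_{1\le i\le A}Z_i\le0\Big)\le CA^{-c'},
\]
where the $Z_i$ are independent standard normals and $c'>0$ does not depend on $A$. Take $A$ to be a large enough polynomial. Then w.h.p.\ every $g_j$ has a zero on the polygonal path $\Gamma$ through the anchors.

\medskip\noindent\textbf{The zeros are isolated.} Points of $\Gamma$ have norm between $1/2$ and $1$. Apply Lemma \ref{lem:trunk} on a polynomially fine net and use Lipschitz continuity. W.h.p.\ the input to every layer of $\psi^\circ$ then has norm at least $c$ along all of $\Gamma$.

Layer $\ell$ multiplies the number of affine pieces along $\Gamma$ by at most $q_\ell+1$. So $\Gamma$ splits into $\poly$ segments on which $\varphi^\circ$ is affine. Call a point \emph{special for $j$} if it is an endpoint of such a segment or a zero of some $g_l$ with $l\ne j$. There are at most $\poly$ such points, and they are independent of $u_j$. By Gaussian anti-concentration, there is a deterministic $\delta=1/\poly$ such that w.h.p.\ $|g_j|\ge\delta$ at all points special for $j$, for every $j$.

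Let $K\ge1$ be a deterministic polynomial bound on the Lipschitz constants of the $g_j$. A zero of $g_j$ is at distance at least $\delta/K$ from every point special for $j$. The segment containing it has length at most $2$, so $g_j$ has slope at least $\delta/2$ in absolute value there.

\medskip\noindent\textbf{The mask.} Let the $\omega_i$ form an equally spaced grid on each edge of $\Gamma$, with spacing $\Delta\in[\delta/(8K),\delta/(4K)]$. Take the grid point nearest a zero of $g_j$ and its two neighbors. The trunk and all other features are affine across these three points. The second difference of $\psi^\circ$ there is thus a multiple of the $j$th coordinate vector, of size at least $(1-\gamma)\delta\Delta/(4\sqrt q)$. Hence $\Omega$ has a right inverse of norm $\poly$, which proves (i).

The grid is independent of the weights, and all layer inputs on it have norm at least $c$. By Gaussian anti-concentration, w.h.p.\ all pre-activations of $\psi^\circ$ at all $\omega_i$ have absolute value at least $1/\poly$. For $\lambda$ above a polynomial threshold, the pre-activations of $\psi$ at $\lambda\omega_i$ therefore have the same signs and lie outside $[-1,1]$. On this range, $\lambda\mapsto\psi(\lambda\omega_i)$ is affine with slope $\psi^\circ(\omega_i)$, which proves (ii). \qed

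\end{document}
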